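# Torpid Mixing of Simulated Tempering for the Potts Model on Locally Expanding Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering and swapping try to escape low-temperature bottlenecks by letting the temperature vary. Bhatnagar and Randall showed that both need exponential time for the 3-state Potts model on the complete graph. Later work allowed any $q\ge3$ and any temperatures, still on the complete graph.

We show that the obstruction is local. Fix $q\ge 3$, and let $G$ be a $d$-regular graph on $n$ vertices in which every set $D$ of at most $m$ vertices has at least $h|D|$ boundary edges. If $h\ge C\ln d$ and $hm/d\ge C\ln n$, then tempering from infinite temperature to below the transition takes time $\exp(\Omega(hm/d))$, whatever the intermediate temperatures. So does swapping with closely spaced temperatures. This gives $\exp(\Omega(n))$ on expanders of large constant degree and $\exp(n/\mathrm{polylog}\,n)$ on the hypercube. On every regular graph with $d\ge C\ln n$, both chains take time $\exp(\Omega(d))$ for every set of temperatures that reaches the transition.

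## 1 Introduction

A Markov chain that updates one spin at a time converges slowly when the Gibbs distribution has several phases separated by unlikely configurations. The ferromagnetic Potts model with $q\ge3$ colors is a standard example. On the complete graph, a disordered phase and $q$ ordered phases coexist at the critical temperature, and even the Swendsen–Wang algorithm is slow there [10].

Slow mixing at a fixed temperature is also known on tori for large $q$ [5], on locally tree-like expanders for large $q$ [13], and on random regular graphs for all $q\ge3$ [6]. These proofs use a large number of colors or the randomness of the graph.

**1.1 Tempering and swapping.** Tempering lets one configuration move along a ladder of temperatures. Swapping keeps a configuration at each temperature and exchanges neighbors. Madras and Zheng proved that swapping is rapid for the mean-field Ising model [17].

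Bhatnagar and Randall proved that tempering is torpid for the mean-field 3-state Potts model, by finding a cut that is bad at all temperatures at once [3]. They later treated arbitrary ladders of polynomial length [4]. Woodard, Schmidler and Huber gave general conditions for torpid mixing that cover the mean-field model for every $q\ge3$ [21]. With suitably modified interpolating distributions, the mean-field model can be sampled rapidly [3, 4, 19]. These analyses of the Potts model rely on the fact that, on the complete graph, the weight of a configuration depends only on its color counts.

**1.2 Results.** We replace the complete graph by an isoperimetric condition on small sets. Let $\partial D$ be the set of edges leaving $D$. For $h>0$ and $m\geq1$, call a graph *$(h,m)$-expanding* if $|\partial D|\ge h|D|$ whenever $|D|\le m$. Nothing is assumed about larger sets, so the graph may even be disconnected.

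Our main result is Theorem 3.2. For fixed $q\geq 3$, it bounds the spectral gap of tempering by $\exp(-chm/d)$ on every $d$-regular $(h,m)$-expanding graph with $h\ge C\ln d$ and $hm/d\ge C\ln n$. The ladder must start at infinite temperature and cross the transition. For swapping, its steps must also be small. The required expansion $h/d$ may tend to zero as fast as $(\ln d)/d$, which is what admits the hypercube. The complete graph is a special case, and there the ladder may stop slightly short of the critical point.

Theorem 4.1 gives the bound $\exp(-cd)$ for both chains on every regular graph with $d\ge C\ln n$, for every ladder that reaches the transition. It contains the exponential bounds for Potts tempering and swapping at or below the critical temperature in [3, 4, 21].

Section 4.2 shows that, for the usual ladder, our exponent has the right order on unions of cliques, expanders of large degree, and Hamming graphs with large alphabets. On the hypercube it is right up to a polylogarithmic factor. All our lower bounds need large degree, and we do not know whether $h\ge C\ln d$ can be weakened to $h\ge C$.

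The main difficulty is that mean-field approximations to the free energy have errors proportional to $n$, which can be far larger than the barrier. We therefore study a single cluster of the random-cluster representation and enclose its dense part in a set of comparable size. This step is modeled on Sapozhenko's containers [20].

On the enclosing set we prove a mean-field bound that retains the cost of an interface. It is related to the estimates of Basak and Mukherjee [1] and of Deb and Mukherjee [8]. Its proof uses a spectral splitting like that of [15], and the decoupling proof of the Hanson–Wright inequality [18].

## 2 Preliminaries

Throughout, $q\ge3$ is fixed and $G=(V,E)$ is a simple $d$-regular graph on $n$ vertices, with $d\ge2$. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line. Vector norms are Euclidean. A matrix indexed by vertices acts coordinatewise on families of vectors in $\mathbb R^q$.

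**2.1 The $q$-state Potts model.** For a coloring $x\in\Omega=\{1,\dots,q\}^V$, let $H(x)$ be the number of monochromatic edges. We write the inverse temperature as $b/d$, so that
$$\pi_b(x)=e^{bH(x)/d}/Z(b).$$

Let $e_1,\dots,e_q$ be the unit vectors of $\mathbb R^q$, and let $u_0=(1/q,\dots,1/q)$. Put
$$b_c=\frac{2(q-1)\ln(q-1)}{q-2}\in(2,q),\qquad \rho_c=\frac{q-2}{q-1}.$$
Let $\Psi(b)$ be the maximum of $\frac b2|u|^2-\sum_ju_j\ln u_j$ over probability vectors $u$. We use two facts about the mean-field model [7, 9].

- **(P1)** For $b\ge b_c$, the maximum is attained at $u_0+\rho_b(e_1-u_0)$ for some $\rho_b\ge\rho_c$. At $b=b_c$ we have $\rho_b=\rho_c$, and $u_0$ is also a maximizer.
- **(P2)** The global minimizers of $\frac{b_c}2|u|^2-\ln\sum_je^{b_cu_j}$ on $\mathbb R^q$ are $u_0$ and the $q$ points $u_0+\rho_c(e_j-u_0)$.

Define
$$\Lambda(\theta)=\ln\Big(\frac1q\sum_je^{\langle\theta,e_j-u_0\rangle}\Big),\qquad U(y)=\frac{b_c}2|y|^2-\Lambda(b_cy).$$
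By (P2), $U\ge0$, and its zero set is $W=\{0\}\cup\{\rho_c(e_j-u_0):1\le j\le q\}$. The nonzero points of $W$ have norm between $1/3$ and $1$.

The Hessian of $U$ at $y\in W$ is $b_c(I-b_c\Sigma)$, where $\Sigma=\mathrm{diag}(u)-uu^T$ and $u=u_0+y$. In every case the largest eigenvalue of $\Sigma$ is $1/q$, so the Hessian is positive definite. Since $U$ grows quadratically, there is $\kappa\in(0,1]$ such that
$$U(y)\ge\kappa\,\mathrm{dist}(y,W)^2\qquad(y\in\mathbb R^q).\tag{2.1}$$

**2.2 Clusters.** Given $x$, open each monochromatic edge independently with probability $1-e^{-b/d}$, and let $\omega$ be the set of open edges. If $x\sim\pi_b$, the law of $\omega$ is the random-cluster measure $\varphi_b$. It is stochastically increasing in $b$ [11].

Put $w=e^{b/d}-1$ and $r=w/(q+w)$. Let $\mathbb P_r$ and $\mathbb E_r$ refer to independent bond percolation with parameter $r$. Let $\mathrm{cyc}(\omega)$ be the number of edges of $\omega$ outside a spanning forest. On any graph $(V',E')$, and for any function $f$, expanding $e^{bH/d}$ over subsets of edges gives
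$$q^{-|V'|}\sum_xe^{bH(x)/d}\,\mathbb E[f(\omega)\mid x]=(1+w/q)^{|E'|}\;\mathbb E_r\big[q^{\mathrm{cyc}(\omega)}f(\omega)\big].\tag{2.2}$$
Thus $\varphi_b$ is $\mathbb P_r$ reweighted by $q^{\mathrm{cyc}}$.

**2.3 Markov chains.** The mixing time $\tau$ is the first time at which the chain is within total variation distance $1/4$ of stationarity from every start. A *ladder* is a sequence $0\le b_0<\dots<b_M$ with $M\ge1$.

**2.3.1 The Metropolis algorithm.** This chain proposes a uniform color at a uniform vertex, and accepts the resulting coloring $x'$ with probability $\min(1,\pi_b(x')/\pi_b(x))$. Our lower bounds allow more generality. At level $i$ we may use any kernel $P_i$ that is reversible for $\pi_{b_i}$ and changes at most one spin per step.

**2.3.2 Simulated tempering.** The states are pairs $(x,i)$, with stationary weight $\pi_{b_i}(x)/(M+1)$. The chain holds with probability $1/2$. Otherwise it makes one of two equally likely moves.

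- A *level move* updates $x$ by $P_i$.
- A *temperature move* proposes $j=i\pm1$ with equal probability and accepts with probability $\min(1,\pi_{b_j}(x)/\pi_{b_i}(x))$. Proposals off the ladder are rejected.

**2.3.3 Swapping.** The states are tuples $(x_0,\dots,x_M)$, with stationary law $\prod_i\pi_{b_i}$. This chain also holds with probability $1/2$ and otherwise makes one of two equally likely moves.

- A *level move* updates a uniformly chosen $x_i$ by $P_i$.
- A *swap move* proposes to exchange a uniformly chosen adjacent pair and accepts by the Metropolis rule.

## 3 Torpid Mixing on Locally Expanding Graphs

For a reversible chain $P$ with stationary law $\pi$, write
$$\mathcal D(f)=\tfrac12\sum_{x,x'}\pi(x)P(x,x')(f(x)-f(x'))^2,\qquad \mathrm{Gap}=\min_f\frac{\mathcal D(f)}{\mathrm{Var}_\pi f},$$
where the minimum is over nonconstant $f$.

**THEOREM 3.1** (see [16])**.** *If $P$ is reversible and holds with probability at least $1/2$, then*
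$$(\mathrm{Gap}^{-1}-1)\ln2\le\tau\le\big\lceil\mathrm{Gap}^{-1}\ln(4/\min\pi)\big\rceil.$$

For tempering, the test function $f(x,i)=i$ gives
$$\mathrm{Gap}\le 4/(M+1).\tag{3.1}$$
This will remove the length of the ladder from our bounds.

Our cut separates configurations whose clusters are all small from the rest. To cross it, the system must form a cluster of intermediate size. Expansion makes such a cluster unlikely even for $b$ somewhat above $b_c$. At larger $b$, the disordered side of the cut has negligible weight.

Fix $\hat b\in(b_c,\min(q,2b_c))$, and then $\gamma>0$ and $\vartheta<1$ with $\hat b(1/q+\gamma)<\vartheta$. In this section $G$ is $(h,m)$-expanding, so $h\le d$ and $m<n$. We assume that $d$ is large enough that
$$dw\,(1/q+\gamma)\le\vartheta\qquad(0\le b\le\hat b).\tag{3.2}$$
In particular $dr\le\vartheta$. The hypothesis $h\ge C\ln d$ of Theorem 3.2 forces $d$ to be this large.

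**3.1 The cost of an interface.** We begin with a Hanson–Wright inequality for vectors that need not be centered.

**LEMMA 3.1.** *Let $\zeta_v\in\mathbb R^q$ be independent, with $\mathbb Ee^{\langle\theta,\zeta_v\rangle}\le e^{\alpha_v+|\theta|^2/2}$ for all $\theta$. Put $\alpha=\sum_v\alpha_v$. If $R$ is symmetric and $\|R\|\le1/12$, then*
$$\ln\mathbb Ee^{\langle\zeta,R\zeta\rangle/2}\le\frac\alpha2+q\sum_v|R_{vv}|+16q\,\mathrm{tr}R^2.$$

*Proof.* Let $g$ be a standard Gaussian vector. For any matrix $Q$ with $\|Q\|^2\le1/2$,
$$\mathbb Ee^{|Q\zeta|^2/2}=\mathbb Ee^{\langle g,Q\zeta\rangle}\le e^\alpha\,\mathbb Ee^{|Q^Tg|^2/2}\le e^{\alpha+q\,\mathrm{tr}\,QQ^T}.\tag{3.3}$$

Split $\langle\zeta,R\zeta\rangle/2$ into its diagonal part $X$ and its off-diagonal part $X'$. Taking $Q=\mathrm{diag}(2|R_{vv}|^{1/2})$ gives
$$\ln\mathbb Ee^{4X}\le\alpha+4q\sum_v|R_{vv}|.$$

Next, $4X'$ is the average of $8\langle\zeta_S,R_{S,S^c}\zeta_{S^c}\rangle$ over all subsets $S$ of the indices. Apply Jensen's inequality and integrate out $\zeta_S$. Then apply (3.3) to $\zeta_{S^c}$ with $Q=8R_{S,S^c}$. This gives
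$$\ln\mathbb Ee^{4X'}\le\alpha+64q\,\mathrm{tr}R^2.$$
Finally, $\mathbb Ee^{X+X'}\le(\mathbb Ee^{4X}\,\mathbb Ee^{4X'})^{1/4}$ by Hölder's inequality. ∎

Let $B\subseteq V$ with $|B|\le m$, and let $A$ be $1/d$ times the adjacency matrix of $G[B]$. For a coloring $x$ of $B$, put $\xi_v=e_{x_v}-u_0$. Call $v\in B$ *unbalanced* if $|(A\xi)_v|>\gamma$. Define
$$\Gamma(x)=\min\{|\partial D|/d:\ D\subseteq B\text{ contains every unbalanced vertex}\},$$
where the boundary is taken in $G$.

**LEMMA 3.2.** *There is $c_0\in(0,\hat b-b_c]$, depending only on $q$, such that the following holds with $b(h)=b_c+c_0h/d$. If $x$ is a uniform coloring of $B$, then*
$$\mathbb E\exp\Big(\frac{b(h)}2\langle\xi,A\xi\rangle+c_0\Gamma(x)\Big)\le\exp\Big(\frac{C|B|\ln d}d\Big).$$

*Proof.* **Splitting the spectrum.** Let $\eta=1/36$. Let $A_0$ be the part of $A$ with eigenvalues in $[-\eta,\eta]$. Define $J$ by replacing each eigenvalue $\lambda$ of $A$ with $\lambda$ if $\lambda>\eta$, with $1/2$ if $\lambda<-\eta$, and with $0$ otherwise. Comparing eigenvalues gives
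$$A\preceq J+A_0,\quad I-A\preceq4(I-J),\quad(A-A_0)^2\preceq2J,\quad(I-A+A_0)^2\preceq8(I-J).\tag{3.4}$$

Since $\mathrm{tr}A^2\le|B|/d$, the rank of $J$ is at most $|B|/(\eta^2d)$. Since $A$ has zero diagonal,
$$\sum_v|(A_0)_{vv}|=\sum_v|(A-A_0)_{vv}|\le\sum_{|\lambda|>\eta}|\lambda|\le\frac{|B|}{\eta d}.$$
Put $R=(b(h)/b_c)A_0+A_0^2$. Then $\|R\|\le1/12$, and both $\sum_v|R_{vv}|$ and $\mathrm{tr}R^2$ are at most $C|B|/d$.

For $z$ in the range of $J$, set
$$\begin{aligned}F(z)&=\min_{a\in W^B}\big\{|z-J^{1/2}a|^2+\langle a,(I-J)a\rangle\big\}\\&=\mathrm{dist}(J^{1/2}z,W^B)^2+\langle z,(I-J)z\rangle.\end{aligned}\tag{3.5}$$
The two expressions agree on expanding the squares.

**Using expansion.** Take $z=J^{1/2}\xi$. Let $a$ attain the minimum in (3.5), extend it by zero to $V$, and let $D_0$ be its support. Then
$$\frac{h|D_0|}{9d}\le\frac{|\partial D_0|}{9d}\le\frac1d\sum_{uv\in E}|a_u-a_v|^2=\langle a,(I-A)a\rangle\le4F(z).$$
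Also $|z|^2\le2F(z)+2|D_0|$.

Now write
$$A\xi-a=A_0\xi+(A-A_0)(\xi-a)-(I-A+A_0)a.$$
By (3.4), $|A\xi-a|^2\le C(F(z)+|A_0\xi|^2)$. At most $\gamma^{-2}|A\xi-a|^2$ unbalanced vertices lie outside $D_0$, and adding each to $D_0$ adds at most $d$ boundary edges. Therefore
$$\Gamma(x)+\frac hd|z|^2\le C\big(F(z)+|A_0\xi|^2\big).$$
Together with $A\preceq J+A_0$, this shows that for small $c_0$,
$$\frac{b(h)}2\langle\xi,A\xi\rangle+c_0\Gamma(x)\le\frac{b_c}2|z|^2+\frac{b_c}2\langle\xi,R\xi\rangle+\frac\kappa4F(z).\tag{3.6}$$

**Summing over a net.** The vector $z$ lies in a ball of radius $\sqrt{|B|}$ in a space of dimension at most $C|B|/d$. This ball has a $\sqrt{|B|/d}$-net with at most $(1+2\sqrt d)^{C|B|/d}$ points.

Let $z'$ be the net point nearest to $z$, and put $y=J^{1/2}z'$. Since $F(z)\le2F(z')+2|z-z'|^2$, the right side of (3.6) is at most
$$b_c\langle y,\xi\rangle+\frac{b_c}2\langle\xi,R\xi\rangle-\frac{b_c}2|z'|^2+\frac\kappa2F(z')+\frac{C|B|}d.\tag{3.7}$$
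It suffices to bound the exponential moment of (3.7) by $e^{C|B|/d}$ for each fixed $z'$.

Tilt the uniform law by $e^{b_c\langle y,\xi\rangle}$. The spins remain independent. For $\zeta_v=\sqrt{b_c}(\xi_v-y_v)$ and $\theta=\sqrt{b_c}\,g$, the inequality $U(y_v+g)\ge0$ gives
$$\ln\mathbb E_{\rm tilt}e^{\langle\theta,\zeta_v\rangle}=\Lambda(b_c(y_v+g))-\Lambda(b_cy_v)-b_c\langle g,y_v\rangle\le U(y_v)+\tfrac12|\theta|^2.$$
So Lemma 3.1 applies with $\alpha=\sum_vU(y_v)$.

As $Ry=0$, we have $b_c\langle\xi,R\xi\rangle=\langle\zeta,R\zeta\rangle$. The normalizing constant of the tilt is $\exp(b_c|y|^2/2-\alpha)$. Hence the logarithm of the exponential moment of (3.7) is at most
$$-\frac\alpha2-\frac{b_c}2\langle z',(I-J)z'\rangle+\frac\kappa2F(z')+\frac{C|B|}d.$$
By (2.1) and (3.5), the first three terms have nonpositive sum. ∎

**3.2 Clusters of intermediate size.** Consider percolation on an induced subgraph $G[V']$. Let $K$ be the open cluster of a vertex $v_0$, and let $|K|$ be its number of vertices. Define
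$$\Xi_b(s)=\mathbb E_r\big[q^{\mathrm{cyc}(K)};\,|K|=s\big].$$
Deleting vertices cannot increase $\mathbb E_rq^{\mathrm{cyc}}$. Conditioning on $K$ therefore gives, for $V'=V$,
$$\varphi_b(|K|=s)\le\Xi_b(s).\tag{3.8}$$
The next bound does not involve $n$.

**LEMMA 3.3.** *There is $\varepsilon\in(0,1)$, depending only on $q$, such that for all $V'$ and $v_0\in V'$, all $s\le\varepsilon^2m$ and all $0\le b\le b(h)$,*
$$\Xi_b(s)\le C\exp\Big(-c\,(b(h)-b)\,s+\frac{Cs\ln d}d\Big).$$

*Proof.* **Reduction to $b=b(h)$.** Let $r'$ be the parameter at $b(h)$, and put $\delta=1-r/r'$. Then $c(b(h)-b)\le\delta\le1$. A cluster with $s$ vertices has at least $s-1$ open edges and touches at most $ds$ closed ones. By (3.2), the ratio of its probabilities under $\mathbb P_r$ and $\mathbb P_{r'}$ is at most
$$(1-\delta)^{s-1}(1+\delta\vartheta/d)^{ds}\le e^{1-\delta(1-\vartheta)s}.$$
So we may assume that $b=b(h)$.

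**Enclosing the dense part.** Let $N(Y)$ be the set of neighbors of $Y$ in $G$, and put
$$B(Y)=\{v\in V':v\text{ has more than }\varepsilon d\text{ neighbors in }N(Y)\}.$$
Let $k=\lfloor s/(\varepsilon d)\rfloor$. If $|Y|\le k$, then $|B(Y)|\le|N(Y)|/\varepsilon\le s/\varepsilon^2\le m$.

For each possible vertex set $X$ of $K$, with $|X|=s$, build a set $Y\subseteq X$ greedily from the empty set. While some vertex of $X$ has more than $\varepsilon d$ neighbors in $X\setminus N(Y)$, add it to $Y$. This stops with $|Y|\le k$.

Write $B=B(Y)$. Every vertex of $X\setminus B$ has at most $2\varepsilon d$ neighbors in $X$. Hence the set $E_X$ of edges of $G[X]$ not contained in $B$ has size at most $2\varepsilon d|X\setminus B|$.

**Removing cycles outside $B$.** Fix $X$, and reveal all edges outside $E_X$. Then examine the edges of $E_X$ in order. Skip an edge if its ends are already joined by revealed open edges, and reveal it otherwise.

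The revealed edges determine whether $K$ has vertex set $X$. Given them, the skipped edges are independently open with probability $r$. When $K$ has vertex set $X$, $\mathrm{cyc}(K)$ equals the number of open skipped edges plus the value of $\mathrm{cyc}$ on the part of $K$ inside $B$. Averaging over the skipped edges costs a factor of at most
$$(1+(q-1)r)^{|E_X|}\le e^{2q\varepsilon|X\setminus B|}.\tag{3.9}$$
Write $\omega_B$ for the open edges inside $B$. Grouping the sets $X$ according to $Y$, we get
$$\Xi_b(s)\le\sum_{|Y|\le k}\mathbb E_r\big[q^{\mathrm{cyc}(\omega_B)}e^{2q\varepsilon|K\setminus B|};\,Y\subseteq K\big],\qquad B=B(Y).$$

**Restoring the spins on $B$.** Apply (2.2) to $G[B]$, using $1+w/q\ge e^{b/(qd)}$ and $\langle\xi_u,\xi_v\rangle=\mathbf 1[x_u=x_v]-1/q$. The term indexed by $Y$ is at most
$$\mathbb E\Big[e^{b\langle\xi,A\xi\rangle/2}\;\mathbb E^x\big[e^{2q\varepsilon|K\setminus B|};\,Y\subseteq K\big]\Big].\tag{3.10}$$
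Here $x$ is a uniform coloring of $B$, and under $\mathbb E^x$ the edges are independent. An edge inside $B$ is open with probability $1-e^{-b/d}\le w$ if it is monochromatic, and is closed otherwise. Every other edge of $G[V']$ is open with probability $r\le w/q$.

Let $D$ attain the minimum in $\Gamma(x)$. A vertex $v\in B\setminus D$ has at most $\deg_B(v)/q+\gamma d$ neighbors in $B$ of its own color. By (3.2), every vertex outside $D$ has expected open degree at most $\vartheta$.

**Connecting $Y$.** Call an edge *outer* if it is open and not contained in $B$. Suppose that $Y\subseteq K$. We claim that there is a tree $T$ in $G$ that contains $Y\cup\{v_0\}$, has all its leaves in that set, and has at most $5k$ edges that are not outer.

Link two points of $Y\cup\{v_0\}$ if some walk in $G$ between them has at most five edges that are not outer. Along an open path, consecutive visits to $B$ are joined by one edge or by outer edges only. Each vertex of $B$ is within distance two of $Y$. Following open paths from $v_0$ therefore shows that the links connect $Y\cup\{v_0\}$. Take at most $k$ links that do so, and prune the union of their walks to a minimal tree. This proves the claim.

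Fix a candidate tree $T$ with $\ell$ edges, and a set $\Phi$ of at most $5k$ of its edges. The probability that all edges of $T\setminus\Phi$ are outer is at most $r^{\ell-|\Phi|}$. Condition on this event.

Explore, one at a time, the vertices outside $D\cup V(T)$ that are joined to that set by open paths. Let $L$ be their number. Since $D\subseteq B$ and $v_0\in V(T)$, we have $|K\setminus B|\le L+\ell+1$.

Let $X_0$ count the open edges leaving $D\cup V(T)$, so that $\mathbb EX_0\le q(\Gamma(x)+\ell+1)$. Let $X_i$ count the open edges first revealed at the $i$th explored vertex. Then $L\le X_0+\dots+X_L$. For $i\ge1$ and $\lambda>0$, the conditional expectation of $e^{\lambda X_i}$ given the past is at most $e^{\vartheta(e^\lambda-1)}$. Optional stopping yields
$$\mathbb E\,e^{(\lambda-\vartheta(e^\lambda-1))L}\le e^{(e^\lambda-1)\mathbb EX_0}.$$

Take $\lambda=4q\varepsilon/(1-\vartheta)$. For small $\varepsilon$, the conditional expectation of $e^{2q\varepsilon|K\setminus B|}$ is then at most $e^{C_1\varepsilon(\Gamma(x)+\ell+1)}$, with $C_1$ independent of $\varepsilon$. Fix $\varepsilon$ so small that also
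$$C_1\varepsilon\le c_0\qquad\text{and}\qquad e^{C_1\varepsilon}(1+\vartheta)/2<1.$$
Lemma 3.2 and (3.10) now give
$$\Xi_b(s)\le Ce^{Cs\ln d/d}\sum_{Y,T,\Phi}r^{\ell-|\Phi|}e^{C_1\varepsilon\ell}.\tag{3.11}$$

**Counting trees.** Put $r_0=(1-\vartheta)/(2d)$. For each $T$,
$$\sum_\Phi r^{\ell-|\Phi|}\le r_0^{-5k}(r+r_0)^\ell\le r_0^{-5k}\Big(\frac{1+\vartheta}{2d}\Big)^{\ell}.$$

A depth-first traversal of $T$ from $v_0$ has at most $k$ runs of steps away from $v_0$ and at most $k$ runs back. The pair $(Y,T)$ is determined by the two lists of run lengths, the neighbor chosen at each outward step, and the subset $Y$ of $V(T)$. So there are at most $d^\ell\binom{\ell+k+1}k^3$ pairs with $\ell$ edges.

For every $\nu>0$ we have $\binom{\ell+k+1}k\le\nu^{-k}(1+\nu)^{\ell+k+1}$. For a small constant $\nu$ the sum over $\ell$ converges geometrically. The sum in (3.11) is therefore at most $C^{k+1}d^{5k}\le Ce^{Cs\ln d/d}$. ∎

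**3.3 Slow mixing.** Put
$$t=hm/d,\qquad m_0=\lfloor\varepsilon^2m\rfloor,\qquad b^+=b_c+c_0h/(2d).$$
Assume from now on that $h\ge C_*\ln d$ and $t\ge C_*\ln n$. The constant $C_*$ is chosen last, and the other constants do not depend on it. In particular, fixed powers of $n$ can be absorbed into $e^{-ct}$.

Let $\mathcal S$ be the event that every cluster has at most $m_0$ vertices. Let $\mathcal E$ be the event that some cluster has size in $(m_0/2,m_0]$. If opening one edge takes $\omega$ out of $\mathcal S$, then $\omega\in\mathcal E$.

**LEMMA 3.4.**

(i) *$\varphi_b(\mathcal E)\le e^{-ct}$ for $0\le b\le b^+$.*

(ii) *$\varphi_{b^+}(\mathcal S)\le e^{-ct}$.*

(iii) *There is $b^\circ\in[1/2,\,b_c+C/d]$ with $\varphi_{b^\circ}(\mathcal S)=1/2$. For $1/4\le b\le b^+$, both $\varphi_b(\mathcal S)$ and $1-\varphi_b(\mathcal S)$ are at least $\frac14e^{-Cn|b-b^\circ|}$.*

*Proof.* (i) For $b\le b^+$ and $s\le m_0$, Lemma 3.3 gives
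$$\Xi_b(s)\le Ce^{-chs/d}.\tag{3.12}$$
Now use (3.8), and sum over $v_0$ and over $m_0/2<s\le m_0$.

(ii) Let $b_c\le b\le b^+$. The argument for (3.9), with $B$ empty, gives $\Xi_b(s)\le e^{qs^2/d}\,\mathbb P_r(|K|=s)$. Since $dr\le\vartheta$, we also have $\mathbb P_r(|K|=s)\le Ce^{-cs}$. Hence, for a small constant $c_1$,
$$\sum_{s\le c_1d}\Xi_b(s)\le1+\sum_{s\le c_1d}Ce^{-cs}\big(e^{qs^2/d}-1\big)\le1+C/d.$$
By (3.12), the sizes $c_1d<s\le m_0$ contribute at most $Cde^{-ch}\le1/d$. These bounds hold in every induced subgraph. Exposing the clusters one after another therefore gives
$$\mathbb E_r[q^{\mathrm{cyc}};\mathcal S]\le(1+C/d)^n.$$

For the normalizing constant, apply Jensen's inequality to the product measure with marginal $u=u_0+\rho_c(e_1-u_0)$. By (P1) and $|u|^2\ge1/q+1/6$,
$$Z(b)\ge q^n\exp\Big(\frac{bn}{2q}+\frac{(b-b_c)n}{12}\Big).$$
Also $(1+w/q)^{nd/2}\le\exp(bn/(2q)+Cn/d)$. Using (2.2) with $f=1$, we conclude that
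$$\varphi_b(\mathcal S)\le\exp\big(Cn/d-(b-b_c)n/12\big).\tag{3.13}$$
At $b=b^+$ this is at most $e^{-chn/d}\le e^{-ct}$.

(iii) The measure $\varphi_{1/2}$ is dominated by percolation with parameter $1/(2d)$. So $\varphi_{1/2}(\mathcal S)\ge1-Cne^{-cm_0}>1/2$. Continuity and (3.13) now give $b^\circ$.

For $b\le q$, the expected number of open edges is at most $qn/2$. Under $\varphi_{b^\circ}$, each of $\mathcal S$ and its complement therefore has mass at least $1/4$ on $\{|\omega|\le2qn\}$. For such $\omega$ and $1/4\le b\le q$,
$$\Big|\frac{\partial}{\partial b}\ln\varphi_b(\omega)\Big|=\frac{\big||\omega|-\mathbb E_{\varphi_b}|\omega|\big|}{d(1-e^{-b/d})}\le Cn.$$
Integrating from $b^\circ$ to $b$ finishes the proof. ∎

**THEOREM 3.2.** *For every $q\ge3$ there are $c,C>0$ with the following property. Let $G$ be a $d$-regular $(h,m)$-expanding graph on $n$ vertices, with $d\ge2$, and put $t=hm/d$. Suppose that*
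$$h\ge C\ln d,\qquad t\ge C\ln n,\qquad b_0=0,\qquad b_M\ge b_c+\frac Cd-\frac{ct}n.$$
*Then the tempering chain has $\mathrm{Gap}\le e^{-ct}$. If also $b_{i+1}-b_i\le ct/n$ for all $i$, then so does the swapping chain. In each case $\tau\ge(e^{ct}-1)\ln2$.*

*Proof.* For $b\le b^+$, let $f_b(x)$ be the probability of $\mathcal S$ when the monochromatic edges of $x$ are opened with probability $1-e^{-b/d}$. Its mean under $\pi_b$ is $\varphi_b(\mathcal S)$. For $b>b^+$, let $f_b=0$. Our test function is $f_{b_i}(x)$ for tempering and $\sum_if_{b_i}(x_i)$ for swapping.

**Level moves.** Let $b\le b^+$. Define $f_b^v$ like $f_b$, but with all edges at $v$ kept closed. Then $f_b^v\ge f_b$, and $f_b^v$ does not depend on $x_v$. If $x$ and $x'$ differ only at $v$, then
$$(f_b(x)-f_b(x'))^2\le(f_b^v-f_b)(x)+(f_b^v-f_b)(x').$$

The mean of $f_b^v-f_b$ is the $\varphi_b$-mass of those $\omega\notin\mathcal S$ that enter $\mathcal S$ when the edges at $v$ are closed. Close these edges one at a time, and stop at the first $\omega'\in\mathcal S$. Then $\omega'\in\mathcal E$, and $\varphi_b(\omega)\le w^{|\omega\setminus\omega'|}\varphi_b(\omega')$.

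Summing over the $\omega$ that lead to each $\omega'$ bounds the mean by $(1+w)^d\varphi_b(\mathcal E)\le e^q\varphi_b(\mathcal E)$. So level moves contribute at most $ne^qe^{-ct}$ to either Dirichlet form.

**Temperature and swap moves.** Let $b<b'$, and let $\beta=\theta b+(1-\theta)b'$ with $0\le\theta\le1$. Since $\ln Z$ is convex,
$$\min(\pi_b,\pi_{b'})\le\pi_b^\theta\pi_{b'}^{1-\theta}\le\pi_\beta.$$

As $\beta$ increases, each closed monochromatic edge opens at rate $1/d$. Thus $|\partial_\beta f_\beta(x)|\le\frac n2\mathbb P_\beta(\mathcal E\mid x)$ for $\beta<b^+$, where $\mathbb P_\beta(\cdot\mid x)$ refers to the percolation defining $f_\beta$. At $b^+$ the function $\beta\mapsto f_\beta(x)$ drops to zero. By Lemma 3.4,
$$\sum_x\min(\pi_b,\pi_{b'})(x)\,|f_b(x)-f_{b'}(x)|\le\frac n2\int_0^{b^+}\varphi_\beta(\mathcal E)\,d\beta+\varphi_{b^+}(\mathcal S)\le e^{-ct}.\tag{3.14}$$
This bounds the contribution of temperature moves.

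Now consider a swap of $x$ and $x'$ between levels $b$ and $b'$. The square of the change in the test function is at most $|f_b-f_{b'}|(x)+|f_b-f_{b'}|(x')$. Once this pair of levels is selected, the stationary flow is
$$\min\{\pi_b(x)\pi_{b'}(x'),\ \pi_b(x')\pi_{b'}(x)\}.$$
Both of its marginals are at most $\min(\pi_b,\pi_{b'})$, so (3.14) applies again. Thus $\mathcal D\le e^{-c_2t}$ for both chains, for some constant $c_2>0$.

**Variance for tempering.** Let $\delta>0$ be a small constant. Choose the constants in the statement so that $b_M\ge b^\circ-\delta t/n$. Since $t/n\le h/d$, the interval $|b-b^\circ|\le\delta t/n$ lies in $[1/4,b^+]$.

The test function has mean $1$ at level $0$. By monotonicity and Lemma 3.4(iii), its mean at level $M$ is at most $1-\frac14e^{-C\delta t}$. Its variance is therefore at least $e^{-2C\delta t}/(32(M+1))$.

For small $\delta$ this gives $\mathrm{Gap}\le(M+1)e^{-c_2t/2}$. Multiplying by (3.1) gives $\mathrm{Gap}^2\le4e^{-c_2t/2}$.

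**Variance for swapping.** If the steps of the ladder are at most $\delta t/n$, then some level $b$ lies within $\delta t/n$ of $b^\circ$. Put $p=\varphi_b(\mathcal S)$. The coordinates are independent, so the variance is at least
$$\mathrm{Var}_{\pi_b}f_b=p(1-p)-\mathbb E_{\pi_b}[f_b(1-f_b)].$$

The last term is the probability that $\omega\in\mathcal S$ and $\omega'\notin\mathcal S$, for two percolations that are independent given $x$. Turn $\omega$ into $\omega'$ one edge at a time. Every intermediate configuration has law $\varphi_b$, and on this event one of them lies in $\mathcal E$. So the last term is at most $n^2\varphi_b(\mathcal E)$.

For small $\delta$, the variance is thus at least $\frac1{16}e^{-C\delta t}$, and $\mathrm{Gap}\le e^{-c_2t/2}$. Theorem 3.1 gives the bound on $\tau$. ∎

On the complete graph we may take $h=m=n/2$, so that $t\ge n/4$. For large $n$ the condition on $b_M$ then holds even a fixed distance below $b_c$. This recovers the theorem of [3].

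## 4 Arbitrary Ladders and Matching Bounds

**4.1 Arbitrary ladders.** Every $d$-regular graph is $(d/2,d/2)$-expanding, which corresponds to $t=d/4$. At this scale, a cut around one ordered phase removes the conditions on the start and the spacing of the ladder.

We use the following consequence of [1, Theorem 2.1]. As $d\to\infty$,
$$\ln Z(b)=n\Psi(b)+o(n),\tag{4.1}$$
uniformly over $d$-regular graphs. The estimate is also uniform for $b\ge0$ in a bounded interval, since $n^{-1}\ln Z$ and $\Psi$ are $\frac12$-Lipschitz.

**THEOREM 4.1.** *For every $q\ge3$ there are $c,C>0$ with the following property. If $G$ is $d$-regular with $d\ge C\ln n$, then tempering and swapping have $\mathrm{Gap}\le e^{-cd}$ for every ladder with $b_M\ge b_c-c$.*

*Proof.* Let $g(\alpha)=(1-\alpha)/(1+(q-1)\alpha)$. The map $\rho\mapsto g(e^{-b_c\rho})$ fixes $\rho_c$, and its derivative there is $b_c/q<1$. So we can fix $\sigma\in(0,\rho_c)$, $b^-\in(0,b_c)$ and $\alpha\in(e^{-b^-\sigma},1)$ with $g(\alpha)>\sigma$.

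Let $n_j(v)$ count the neighbors of $v$ with color $j$, and put
$$S=\{x:\ n_1(v)-n_j(v)\ge\sigma d\text{ for all }v\text{ and all }j\ne1\}.$$
By the symmetry among colors, $\pi_b(S)\le1/q$.

**The flow when $b\ge b^-$.** Recoloring a vertex from $j\ne1$ to $1$ keeps a configuration in $S$ and multiplies its weight by at least $e^{b^-\sigma}$. Fix $v$ and $j\ne1$. Condition on $S$, on the set $Y$ of neighbors of $v$ colored $1$ or $j$, and on the colors outside $Y$. Then $|Y|\ge\sigma d$.

Let $a_i$ be the conditional probability that $n_j(v)=i$. Double counting gives
$$i\,a_i\,e^{b^-\sigma}\le(|Y|-i+1)\,a_{i-1}.$$
Thus $n_j(v)$ is stochastically dominated by a binomial variable with $|Y|$ trials and odds $e^{-b^-\sigma}<\alpha$. Hoeffding's inequality gives $\pi_b(n_j(v)>\alpha n_1(v)\mid S)\le e^{-cd}$.

If none of these events occurs, then $n_1(v)-n_j(v)\ge g(\alpha)d\ge\sigma d+2$ for all $v$ and all $j\neq1$. No single update can then leave $S$. So the stationary flow out of $S$ is at most $nqe^{-cd}\pi_b(S)$.

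**The flow when $b<b^-$.** On $S$, color $1$ is used at least $\sigma n$ more times than color $2$. Hence $|S|\le q^ne^{-\sigma^2n/2}$. Jensen's inequality gives $Z(b)\ge q^ne^{bn/(2q)}$. By Hölder's inequality, (P1) and (4.1),
$$\pi_b(S)\le|S|^{1-b/b_c}Z(b_c)^{b/b_c}/Z(b)\le e^{-c_3n}$$
for a constant $c_3>0$. This also bounds the flow out of $S$.

**The mass of $S$.** Put $\delta=c_3/4$. Since $\Psi(b)-b/2\to0$ as $b\to\infty$, (4.1) gives a constant $\bar b>b_c$ at which the all-$1$ coloring has probability at least $e^{-\delta n}$. This probability increases with $b$. So $\pi_b(S)\ge e^{-\delta n}$ for $b\ge\bar b$.

For $b_c\le b\le\bar b$, let $\nu$ be the product measure with marginal $u_0+\rho_b(e_1-u_0)$. Since $\rho_b\geq\rho_c>\sigma$, Hoeffding's inequality gives $\nu(S)\ge1-nqe^{-cd}$.

Under $\nu$, the variable $bH(x)/d-\ln\nu(x)$ has mean $n\Psi(b)$ and variance $O(n)$. By Chebyshev's inequality, the total weight of $S$ is at least $e^{n\Psi(b)-o(n)}$. So (4.1) again gives $\pi_b(S)\ge e^{-\delta n}$.

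Finally, $\pi_b\ge e^{-(b_c-b)n/2}\pi_{b_c}$ for $b<b_c$. Hence $\pi_{b_M}(S)\ge e^{-c_3n/2}$ whenever $b_M\ge b_c-2\delta$.

**The gap.** Use the test function $\mathbf 1_S(x)$ for tempering and $\sum_i\mathbf 1_S(x_i)$ for swapping. Only level moves change them. With $p_i=\pi_{b_i}(S)$, their variances are at least $\sum_ip_i/(2(M+1))$ and $\sum_ip_i/2$, respectively.

Put $\Delta=nqe^{-cd}+e^{-c_3n/2}$. The bounds above give $\mathrm{Gap}\le2\Delta$ for swapping and $\mathrm{Gap}\le2(M+1)\Delta$ for tempering. By (3.1), the latter implies $\mathrm{Gap}^2\le8\Delta$. Since $n>d\ge C\ln n$, the theorem follows. ∎

**4.2 Matching bounds.** Order the vertices of $G$, and consider the largest edge boundary of an initial segment. The minimum of this quantity over all orderings is the *cutwidth* $\mathrm{cw}(G)$. The next bound adapts a canonical path argument from [2].

**THEOREM 4.2.** *Fix $\bar b>0$. With the ladder $b_i=i\bar b/n$, $0\le i\le n$, and Metropolis level moves, both chains satisfy*
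$$\tau\le n^{O(1)}e^{2\bar b\,\mathrm{cw}(G)/d},$$
*where the implied constant depends on $q$ and $\bar b$.*

*Proof.* Join $x$ to $x'$ by recoloring the vertices in an optimal order. If the path uses a transition out of $z$, let $z^*$ be the complementary hybrid of $x$ and $x'$. The transition and $z^*$ determine $(x,x')$, and
$$\pi_b(x)\pi_b(x')\le e^{2b\,\mathrm{cw}(G)/d}\pi_b(z)\pi_b(z^*).$$
Each transition has probability at least $e^{-b}/(nq)$, and each path has length at most $n$. So the Metropolis gap is at least $e^{-b-2b\,\mathrm{cw}(G)/d}/(n^2q)$.

The level moves of swapping form a product chain, which loses only a factor $4(n+1)$.

For tempering, consider a function $f$. Let $f_i$ be its restriction to level $i$, with mean $a_i$ and variance $V_i$. The measure $\mu_i=\min(\pi_{b_i},\pi_{b_{i+1}})$ has mass at least $e^{-\bar b/2}$, so
$$e^{-\bar b/2}(a_{i+1}-a_i)^2\le3\Big(V_i+V_{i+1}+\sum_x\mu_i(x)(f_{i+1}(x)-f_i(x))^2\Big).$$
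Also $\mathrm{Var}f\le\max_iV_i+n\sum_i(a_{i+1}-a_i)^2$. The level moves control each $V_i$, and the temperature moves control the sums over $x$. Thus tempering also loses only a polynomial factor. Theorem 3.1 completes the proof. ∎

In the following examples, fix $q\ge3$ and $\bar b>b_c$, and use the chains of Theorem 4.2. The degree is sufficiently large, and constants may depend on $q$ and $\bar b$.

**Example I: Cliques.** A disjoint union of copies of $K_{d+1}$ has cutwidth $O(d^2)$. For $d\ge C\ln n$ we get $\tau=e^{\Theta(d)}$. So the order of the exponent in Theorem 4.1 is best possible.

**Example II: Expanders.** Suppose that $G$ is $(ad,n/2)$-expanding for a fixed $a>0$, and that $d$ is large in terms of $a$. Then $\tau=e^{\Theta(n)}$. This includes random regular graphs of large constant degree with high probability, and all Ramanujan graphs of large degree [14].

**Example III: Hamming graphs.** The Cartesian product of $k$ copies of $K_\ell$ has degree $k(\ell-1)$ and Laplacian gap $\ell$. It is therefore $(\ell/2,n/2)$-expanding. The lexicographic order shows that its cutwidth is at most $\ell n/2$. For $\ell\ge C\ln(k\ell)$ we get $\tau=e^{\Theta(n/k)}$.

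**Example IV: The hypercube.** Here $d=\log_2n$, the cutwidth is at most $n$, and $|\partial D|\ge|D|\log_2(n/|D|)$ for every nonempty $D$ [12]. Apply Theorem 3.2 with $h=C\ln d$ and $m=2^{-h}n$. For both chains,
$$\exp\big(n/(\ln n)^{C}\big)\le\tau\le\exp\big(Cn/\ln n\big).$$
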